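\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=65pt]{geometry}
\usepackage{hyperref}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sigh}{\widehat{\sigma}}
\newcommand{\sigb}{\overline{\sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\title{The sampling threshold of the Monte-Carlo greedy algorithm\\ for a model diffusion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blel, Ehrlacher and Leli\`evre gave sample sizes $M_n$ which make the Monte-Carlo greedy algorithm for reduced basis control variates a weak greedy algorithm. We determine how far these sizes can be reduced for the model family $1/(\mu-X)$, on which their condition is exponential in the iteration number $n$. Here $\mu$ ranges over a compact interval of $(1,\infty)$, and $X$ has a continuous, even, unimodal density on $(-1,1)$ satisfying the Szeg\H{o} condition. We obtain a sufficient condition, and a matching lower bound among sample sizes exceeding a constant multiple of $n$. The threshold is $n^{3/2}$, without logarithmic factor, when $X$ is uniform. It is $n^{d+1/2}$ for the mean of $d$ independent uniform variables, and $n^{\frac12\log n+O(1)}$ for a lognormal conductivity. Below the threshold, the weak greedy property fails almost surely. For regular superlinear sample sizes in this range, we also estimate from both sides the loss with respect to the Kolmogorov width. For instance, if $X$ is uniform and $M_n=\lceil n^\beta\rceil$ with $1<\beta<3/2$, its geometric mean over $n$ iterations is $\exp(\Theta(n^{3-2\beta}))$.
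\end{abstract}

\section{Introduction}

This article determines, on a model problem, how many samples the Monte-Carlo greedy algorithm of~\cite{BL} needs in order to behave like a greedy algorithm with exact variances.

\medskip

The method of~\cite{BL} approximates $\mathbb E[f_\mu(Z)]$ for many values of a parameter $\mu$, using a few snapshots $f_{\mu_1}(Z),f_{\mu_2}(Z),\dots$ as control variates. At iteration $n$, one draws $M_n$ samples and selects the parameter $\mu_n$ with the largest empirical residual variance. The procedure is \emph{weak greedy} if the true residual at $\mu_n$ is always at least a fixed fraction of the largest true residual. This is the property through which the error is compared with the Kolmogorov widths of the family~\cite{BCDDPW,DPW}.

Blel, Ehrlacher and Leli\`evre~\cite{BEL} proved that it holds with high probability, for bounded Lipschitz families, when $M_n$ is large enough. Their condition requires in particular that $M_n$ exceed a constant times the inverse square of the current error. It is therefore exponential in $n$ when the error decays exponentially, which is the situation where reduced bases are most useful. They observed that much smaller samples work well in practice, and proposed a heuristic rule to choose them. One may then ask what the true requirement is, and whether a nearly linear number of samples is enough for simple analytic families.

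\medskip

We answer these questions for the family $1/(\mu-X)$, which describes the outputs of a diffusion problem with conductivity $\mu-X$. Suppose for instance that $X$ is uniform on $[-1,1]$, that $\mu$ ranges over a compact interval of $(1,\infty)$, and that $M_n/n\to\infty$. We prove that, almost surely:
\begin{itemize}
\item if $M_n/n^{3/2}\to\infty$, the ratio of the selected residual to the largest residual tends to $1$;
\item if $M_n/n^{3/2}\to0$, the lower limit of this ratio is $0$;
\item if $M_n$ is of order $n\log n$, the error exceeds the Kolmogorov width by a factor $\exp(\Theta(n/\log^2n))$, in geometric mean over the first $n$ iterations.
\end{itemize}
More generally, we express the threshold in terms of the density of $X$ near $\pm1$, under a symmetry and regularity assumption. It follows that no polynomial sample size $\lceil n^\beta\rceil$ with $\beta>1$ gives a weak greedy algorithm for a two-layer heat problem with a lognormal conductivity. Our lower bounds concern the algorithm of~\cite{BL,BEL}, not all possible algorithms, and they assume that $M_n$ exceeds a constant multiple of $n$.

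\medskip

Other analyses of randomized greedy algorithms give sufficient conditions in different settings. The candidate parameters are random in~\cite{CDDN,Pouchol}. In~\cite{BMNP}, a bandit method is shown to be weak greedy on a finite training set, provided that a quasi-optimal projection is available. The sketching approach of~\cite{BN} relies on the equivalence of the exact and the random norm on subspaces. A related question on column selection from uniformly sampled rows is raised in~\cite[Problem~4.4]{Simons}. The closest lower bounds known to us concern the stability of polynomial least squares. For degree $n$ and a density proportional to $(1-x^2)^{d-1}$, the critical sample size for stability is $n^{2d+o(1)}$~\cite{CDL,XZ}; see~\cite{CR,APS} for deterministic points. For this endpoint behaviour our threshold is $n^{d+1/2}$. Thus instability does not imply failure of the greedy selection, and we cannot rely on norm equivalence to prove its success.

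Several ingredients of our proofs are classical. Greedy selection for resolvents is known to lead to rational Leja points~\cite{Bagby,DLZ}. The test function of Lemma~\ref{lem:lower} adapts the polynomials of~\cite{CR,APS}, which are used with random points in~\cite{XZ}. Lemma~\ref{lem:sampling} uses the idea, due to Hal\'asz~\cite{Halasz} and developed in~\cite{TV,Totik}, that $J$ prescribed zeros cost a polynomial of degree $n$ a factor at most $\exp(CJ^2/n)$. Lemma~\ref{lem:accuracy} follows Szeg\H{o}'s method, and the scale $n^3/M^2$ is already visible in the explicit norms of the orthogonal polynomials on $M$ equispaced points~\cite[Section~2.8]{Szego}.

\medskip

Section~\ref{sec:motivation} introduces the model and recalls the classical facts which control its widths. Section~\ref{sec:main} contains the algorithm, the main results and their proofs. In Section~\ref{sec:cases}, we apply them to the heuristic rule of~\cite{BEL} and to two test cases.

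\section{Motivation: greedy algorithms for a model diffusion problem}\label{sec:motivation}

\subsection{The model family}

Let $Z$ be a random vector of $\R^d$, let $\chi:\R^d\to[-1,1]$ be continuous, and let $\nu$ be the law of $X:=\chi(Z)$. Let $\cP\subset(1,\infty)$ be a compact interval of positive length. We consider
\begin{equation}\label{eq:family}
f_\mu(Z)=a(\mu)\varphi_\mu(X)+a_0(\mu),\qquad \varphi_\mu(x):=\frac1{\mu-x},\qquad\mu\in\cP,
\end{equation}
where $a$ is continuous and does not vanish. The function $a_0$ does not affect variances. Any linear output of the solution of $-{\rm div}((\mu-X)\nabla u)=r$ with homogeneous Dirichlet conditions is a multiple of $\varphi_\mu(X)$. This is a spatially homogeneous analogue of the heat equation tested in~\cite{BEL}. A layered medium is treated in Section~\ref{sec:lognormal}.

We denote by $d_n$ the Kolmogorov $n$-width, in $L^2$, of the set of centered variables $f_\mu(Z)-\mathbb E[f_\mu(Z)]$, $\mu\in\cP$.

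\subsection{Reduced bases and rational functions}

We describe a parameter by any of the three coordinates $\mu$, $t\in(0,1)$ and $b$, where
\[
\mu=\frac{t+t^{-1}}2,\qquad b=\frac{1+t}{1-t},\qquad\text{so that}\quad\frac{t-t'}{1-tt'}=\frac{b-b'}{b+b'}.
\]
The coordinate $b$ ranges over an interval $I=[b_-,b_+]\subset(1,\infty)$. We shall see that the residual left by snapshots $b_1,\dots,b_n$ is comparable to $\prod_i|b-b_i|/(b+b_i)$. The following facts on such products are classical. The first describes the Green equilibrium measure of $I$ in the right half-plane~\cite[Section~II.5]{ST}. The second comes from Zolotarev's third problem~\cite[Section~3]{BT}.

\begin{theorem}\label{th:zol}
There are a number $V>0$ and a probability measure $\lambda$ with support $I$ such that
\[
\int\log\frac{|b-b'|}{b+b'}\,d\lambda(b)=-V\qquad\text{for all }b'\in I.
\]
Moreover, for each $n$, there are distinct $b_1,\dots,b_n\in I$ such that $\prod_{i\le n}\frac{|b-b_i|}{b+b_i}\le2e^{-nV}$ for all $b\in I$.
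\end{theorem}

\section{Greedy algorithm with Monte-Carlo sampling}\label{sec:main}

\subsection{Presentation of the algorithm}

Given distinct $\mu_1,\dots,\mu_{n-1}\in\cP$ and a probability measure $\rho$ on $[-1,1]$, we set
\[
W_n:={\rm Span}\{1,\varphi_{\mu_1},\dots,\varphi_{\mu_{n-1}}\},\qquad
e_n^\rho(\mu):=\min_{g\in\varphi_\mu+W_n}\|g\|_\rho,
\]
where $\|\cdot\|_\rho$ is the norm of $L^2(\rho)$. Since $W_n$ contains the constants, $a(\mu)^2e_n^\rho(\mu)^2$ is the variance of $f_\mu$ under $\rho$ after subtraction of the best combination of the snapshots. The algorithm of~\cite{BEL} therefore takes the following form.

\medskip

\noindent\textbf{\underline{MC-Greedy Algorithm}, iteration $n\ge1$:} Draw $M_n$ new independent copies of $X$, with empirical measure $\nu_{M_n}$. Choose
\[
\mu_n\in\mathop{\rm argmax}_{\mu\in\cP}|a(\mu)|\,e_n^{\nu_{M_n}}(\mu),\qquad\mu_n\notin\{\mu_1,\dots,\mu_{n-1}\}.
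\]

Ties are broken by any measurable rule, and $M_n$ may depend on the earlier samples. The error of the reduced basis and the true residual at the selected parameter are
\[
\sigh_{n-1}:=\max_{\mu\in\cP}|a(\mu)|\,e_n^\nu(\mu),\qquad\sigb_{n-1}:=|a(\mu_n)|\,e_n^\nu(\mu_n).
\]
For $0<\gamma<1$, let $\mathcal G_n$ be the event $\sigb_{n-1}\ge\gamma\sigh_{n-1}$. The algorithm is weak greedy with parameter $\gamma$ when all the $\mathcal G_n$ occur.

\subsection{Main theoretical results}

The following assumption is in force throughout.

\medskip

\noindent\textbf{Assumption (H):} The law $\nu$ has a density $\varrho$ which is continuous and even on $(-1,1)$, nonincreasing on $[0,1)$, and satisfies the Szeg\H{o} condition $\int_0^\pi|\log\varrho(\cos\theta)|\,d\theta<\infty$.

\medskip

Let $w(\theta):=\pi\varrho(\cos\theta)\sin\theta$ be the density of $\arccos X$ with respect to $d\theta/\pi$ on $[0,\pi]$. It is continuous, symmetric about $\pi/2$, and strictly increasing on $[0,\pi/2]$. Moreover $w(0)=0$, $\log w$ is integrable, and
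\begin{equation}\label{eq:w}
\frac{w(\theta)}{w(\theta')}\le\frac{\sin\theta}{\sin\theta'}\le\frac{\pi\theta}{2\theta'}\qquad(0<\theta\le\theta'\le\pi/2).
\end{equation}
The critical sample size is
\[
M_n^*(s):=\frac{n}{w(\sqrt{s/n})},\qquad0<s\le n.
\]
It decreases with $s$. For the uniform law, it is of order $n^{3/2}/\sqrt s$.

\begin{theorem}\label{th:main}
For every $0<\gamma<1$, there are constants $0<s_-\le1\le s_+$ and $A>0$, depending only on $\gamma$, $\varrho$, $\cP$ and $a$, with the following properties.
\begin{itemize}
\item[(i)] If $M_n\ge M_n^*(s_-)$ for all large $n$, then almost surely $\mathcal G_n$ occurs for all but finitely many $n$. Moreover, for each $\delta>0$ there is $M_0$ such that, if $M_n\ge\max(M_0,M_n^*(s_-))$ for all $n$, then $\mathbb P[\bigcap_n\mathcal G_n]\ge1-\delta$.
\item[(ii)] If $An\le M_n\le M_n^*(s_+)$ for all large $n$, then almost surely $\mathcal G_n$ fails for infinitely many $n$.
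\end{itemize}
\end{theorem}

Our second result shows that undersampling affects the error itself. We write $\asymp$ for two-sided bounds with positive deterministic constants.

\begin{theorem}\label{th:loss}
Let $(M_n)$ be deterministic with $M_n/n\to\infty$, and define $s_n$, for large $n$, by $M_n=M_n^*(s_n)$. Assume that $s_n/\log n\to\infty$, and that there is $C_0$ such that $s_{n'}\le C_0s_n$ for all large $n,n'$ with $n'\le2n$. Then almost surely, for all large $N$,
\[
\frac1N\sum_{n=0}^{N-1}\log\frac{\sigh_n}{d_n}\asymp s_N.
\]
\end{theorem}

\begin{remark}
If $M_n\le n$, all the empirical residuals vanish, so the algorithm may select any new parameter. The range $n<M_n<An$ is not covered by Theorem~\ref{th:main}. Note also that $s_N=o(N)$ in Theorem~\ref{th:loss}: the loss is superpolynomial but subexponential, whereas $d_n$ decays exponentially.
\end{remark}

The proofs rest on the following mechanism. At angles within $\tau=\sqrt{s/n}$ of $0$ and $\pi$, a sample of size $M_n^*(s)$ is too sparse to resolve the functions of $W_n$. This multiplies the empirical residual by a factor $e^{-h(b)}$, with $h$ of order $s$. A factor independent of $b$ would not change the selection, but $h$ has a slope of order $s$ at a positive fraction of the iterations. A weak greedy sequence cannot accommodate such a bias.

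\subsection{Analysis of one iteration}\label{sec:one}

In this section, $\mu_1,\dots,\mu_{n-1}\in\cP$ are fixed and distinct, and $\nu_M$ is the empirical measure of $M$ independent copies of $X$. We write $W=W_n$ and $e^\rho=e^\rho_n$. The letters $c,C$ denote positive constants depending only on $\varrho$, $\cP$ and $a$. \emph{No constant, and no condition that $n$ be large, depends on the $\mu_i$.}

We put $x=(\zeta+\zeta^{-1})/2$. For $\zeta=e^{i\theta}$, functions of $x\in[-1,1]$ become even functions of $\theta$. We denote by $m$ the uniform probability measure on the circle, identified with $d\theta/\pi$ on $[0,\pi]$ for even functions. Thus $d\nu=w\,dm$. The Poisson kernel $P_t(\theta)=(1-t^2)/|1-te^{i\theta}|^2$ satisfies
\[
1/b=P_t(\pi)\le P_t\le P_t(0)=b.
\]
With $\Pi_n$ the space of real polynomials of degree at most $n$, we set
\[
\omega(x):=\prod_{i<n}(\mu_i-x),\qquad B(\zeta):=\prod_{i<n}\frac{\zeta-t_i}{1-t_i\zeta},\qquad\cR:=\Pi_n/\omega\supset W=\Pi_{n-1}/\omega.
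\]
For $r\in\cR$, the function $\zeta B(\zeta)r(x)$ is analytic on the closed unit disc and has modulus $|r|$ on the circle.

\medskip

We begin with a deterministic representation of the residual.

\begin{lemma}\label{lem:poisson}
Let $\rho$ be a probability measure on $[-1,1]$ whose support has more than $n$ points. Let $r_\rho\in\cR$ be a unit vector of $L^2(\rho)$ orthogonal to $W$, and let $\phi_\rho:=\log^+|r_\rho|$. Then, with constants independent of $n$ and $\rho$,
\begin{equation}\label{eq:rep}
e^\rho(\mu)\asymp|B(t)|\exp\Big(-\int P_t\,\phi_\rho\,dm\Big)\qquad(\mu\in\cP),
\end{equation}
and
\begin{equation}\label{eq:dom}
\int(\log^+|r|-\phi_\rho)_+\,dm\le C\qquad\text{for all }r\in\cR\text{ with }\|r\|_\rho\le1.
\end{equation}
In particular, $e^\nu(\mu)\asymp|B(t)|$.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_n$ be an orthonormal basis of $W$ which diagonalizes the form $\langle xg,g'\rangle_\rho$, with eigenvalues $x_j\in[-1,1]$. Since $xg_j\in\cR=W\oplus\R r_\rho$, we have
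\[
(x-x_j)g_j=y_jr_\rho,\qquad y_j=\langle g_j,xr_\rho\rangle_\rho,\qquad\sum_jy_j^2\le1.
\]
The $y_j$ are nonzero, and the $x_j$ are distinct because the $g_j$ are independent. Hence the numerator of $r_\rho$ has degree $n$ and zeros $x_1,\dots,x_n$. If $r\in\cR$ and $\|r\|_\rho\le1$, then
\[
\frac r{r_\rho}=\langle r,r_\rho\rangle_\rho+\sum_j\frac{c_j}{x-x_j},\qquad c_j=y_j\langle r,g_j\rangle_\rho,\qquad\sum_j|c_j|\le1.
\]
Boole's identity (see~\cite{Loomis}) states that, for nonnegative $c_j$, the set where $|\sum_jc_j/(x-x_j)|>y$ has length $2\sum_jc_j/y$. Separating the positive and negative $c_j$, we find that $\{|r/r_\rho|>1+y\}$ has length at most $4/y$. Its $m$-measure is then at most $Cy^{-1/2}$. Therefore $\int\log^+|r/r_\rho|\,dm\le C$, which implies~\eqref{eq:dom}. The choice $r=1$ gives
\begin{equation}\label{eq:neg}
\int\big|\log|r_\rho|-\phi_\rho\big|\,dm\le C.
\end{equation}

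Both sides of~\eqref{eq:rep} vanish at the $\mu_i$. For other $\mu$, the function $(r_\rho(\mu)-r_\rho)\varphi_\mu$ belongs to $W$, so $r_\rho\varphi_\mu/r_\rho(\mu)\in\varphi_\mu+W$. Its norm bounds $e^\rho(\mu)$ from above, and its scalar product with $r_\rho$ bounds it from below in absolute value. Hence
\[
(\mu+1)^{-1}\le|r_\rho(\mu)|\,e^\rho(\mu)\le(\mu-1)^{-1}.
\]
The function $\zeta Br_\rho$ has no zero in the open disc, so $\log|tB(t)r_\rho(\mu)|=\int P_t\log|r_\rho|\,dm$. With~\eqref{eq:neg}, this proves~\eqref{eq:rep}. Finally, $2\phi_\nu\le r_\nu^2w+|\log w|$, so $\int\phi_\nu\,dm\le C$.
\end{proof}

The next two lemmas serve to estimate $\phi_{\nu_M}$ from below and from above. We always write $\tau:=\sqrt{s/n}$.

\begin{lemma}\label{lem:lower}
Let $0<s\le n$ and $n<M\le M_n^*(s)$. With probability at least $1-C/\sqrt{ns}$,
\[
\int\phi_{\nu_M}\,dm\ge cs-C.
\]
\end{lemma}

\begin{proof}
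On the circle, $\zeta B(\zeta)=e^{i\Phi(\theta)}$, where $\Phi(0)=0$, $\Phi(\pi)=n\pi$ and $\Phi'=1+\sum_iP_{t_i}\ge n/b_+$. The function
\[
r_0:=\cos\Phi=\tfrac12\big(\zeta B+(\zeta B)^{-1}\big)
\]
is invariant under $\zeta\mapsto1/\zeta$. As a function of $x$, it has only simple poles, at the $\mu_i$ and at infinity, so $r_0\in\cR$. Its zeros $\cos\alpha_1>\dots>\cos\alpha_n$ satisfy $\alpha_j\le\Lambda j/n$, where $\Lambda:=\pi b_+$.

Let $J:=\lfloor n\tau/(4e\Lambda^2)\rfloor$. If $J=0$, then $s\le C$ and there is nothing to prove. Otherwise, let $\vartheta_1<\dots<\vartheta_M$ be the angles of the sample points. Since $Mw(\tau)\le n$, inequality~\eqref{eq:w} shows that the expected number of angles in $[0,\theta]$ is at most $n\theta^2/(2\tau)$ for $\theta\le\tau$. Using $\binom Mj\le(eM/j)^j$, we obtain for $j\le J$
\[
\mathbb P\Big[\vartheta_j\le\frac{2\Lambda j}n\Big]\le\Big(\frac{2e\Lambda^2j}{n\tau}\Big)^j\le\frac{Cj2^{-j}}{n\tau}.
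\]
So, with probability at least $1-C/(n\tau)$, we have $\vartheta_j>2\Lambda j/n$ for all $j\le J$. On this event, define
\[
r(x):=r_0(x)\prod_{j\le J}\frac{x-\cos\vartheta_j}{x-\cos\alpha_j}\in\cR.
\]
This function vanishes at the first $J$ sample points. At the others, each factor of the product lies in $(0,1)$. Hence $|r|\le1$ on the sample.

Let $\xi:=\Lambda J/n\le1/2$. We evaluate $F:=\zeta Br$ at $\zeta=e^{-\xi}$, that is at $x=\cosh\xi$. There $\zeta Br_0=(1+\zeta^2B^2)/2\ge1/2$, and
\[
\frac{\cosh\xi-\cos\vartheta_j}{\cosh\xi-\cos\alpha_j}\ge1+\frac{\cos(\xi j/J)-\cos(2\xi j/J)}{\cosh\xi-\cos\xi}\ge1+c\,\frac{j^2}{J^2}.
\]
By subharmonicity of $\log|F|$,
\begin{equation}\label{eq:large}
cJ-\log2\le\log|F(e^{-\xi})|\le\int P_{e^{-\xi}}\log|r|\,dm\le\frac C\xi\int\log^+|r|\,dm.
\end{equation}
Since $\xi J\ge cs$, the result follows from~\eqref{eq:dom}.
\end{proof}

\begin{remark}
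By~\eqref{eq:large}, $\max_{[-1,1]}|r|\ge e^{cJ}/2$. Thus, even when $M$ is of the order sufficient for Theorem~\ref{th:main}(i), the space $\cR$ contains with high probability a function bounded by $1$ on the sample and of size $e^{c'\sqrt n}$ elsewhere, with $c'>0$. This is why the next lemma compares $\nu_M$ with a weight which is close to $w$ only in logarithmic mean.
\end{remark}

\begin{lemma}\label{lem:sampling}
For each $0<\eps<1$ there is $C_\eps\ge1$ such that, for each $s_0>0$, the following holds for all $n\ge n_0(\eps,s_0)$. Let $s\ge s_0$, $\tau\le1/C_\eps$ and $M\ge M_n^*(s)$. With probability at least $1-n^{-3}$, there is a continuous even weight $v\ge0$ such that
\begin{equation}\label{eq:MZ}
\int g^2v\,dm\le(1+\eps)\|g\|^2_{\nu_M}\qquad\text{for all }g\in\cR\cup\bigcup_{\mu\in\cP}(\varphi_\mu+W),
\end{equation}
and
\begin{equation}\label{eq:logv}
\int\Big|\log\frac vw\Big|\,dm\le\eps+C_\eps s,\qquad
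\int_{[\tau^{3/4},\pi-\tau^{3/4}]}\Big|\log\frac vw\Big|\,dm\le\eps+C_\eps s\tau^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: discretization.} Let $g$ be as in~\eqref{eq:MZ}, let $Q$ be a real cosine polynomial of degree at most $2n$, and put $G:=gQ$. With $\Theta:=\zeta^{2n+1}B(\zeta)\frac{\zeta-t}{1-t\zeta}$, the product $\Theta G$ is analytic on the closed disc (any parameter $t$ will do if $g\in\cR$). On $|\zeta|=1-1/n$, each of the $3n+1$ factors of $\Theta$ has modulus at least $1-C/n$, so $|\Theta|\ge c$ for large $n$. The quadratic mean of $G$ on that circle is therefore at most $C\|G\|_m$. In terms of Fourier coefficients, and since $G$ is even,
\[
\sum_j|\widehat G_j|^2(1-1/n)^{-2|j|}\le C\|G\|_m^2.
\]
This gives Bernstein's inequality $\|\partial_\theta G\|_m\le Cn\|G\|_m$.

Divide $[0,\pi]$ into $N=q_\eps n$ closed cells $\Delta$ of equal length. Replacing $G$ on each cell by its value at any one point changes it by at most $(\pi/N)\|\partial_\theta G\|_m$ in norm. For a sufficiently large integer $q_\eps$, we deduce that
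\begin{equation}\label{eq:cells}
\|G\|_m^2\le\frac{1+\eps/3}N\sum_\Delta\min_\Delta G^2.
\end{equation}

\emph{Step 2: counting the bad cells.} Call a cell \emph{good} if $\Delta\subset[\tau,\pi-\tau]$ and $\nu_M(\Delta)\ge(1-\eps/3)\nu(\Delta)$, and \emph{bad} otherwise. If $\Delta$ is at distance $\theta\ge\tau$ from $\{0,\pi\}$, then $M\nu(\Delta)\ge Mw(\theta)/N\ge2\theta/(\pi q_\eps\tau)$ by~\eqref{eq:w}. By Chernoff's bound, it is bad with probability at most $\exp(-c_\eps\theta/\tau)$.

Let $J$ be the number of bad cells, and $J'$ the number of those at distance at least $\tau^{3/4}/2$ from $\{0,\pi\}$. We may assume that $\tau\le1/16$. Summing geometric series gives $\mathbb E[J]=O_\eps(n\tau)$ and $\mathbb E[J']=O_\eps(n\tau e^{-c_\eps\tau^{-1/4}/2})=O_\eps(n\tau^{5/4})$.

Multinomial counts are negatively associated~\cite{JP}: the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the expectations. Hence $\mathbb E[e^J]\le e^{2\mathbb E[J]}$, and likewise for $J'$. By Markov's inequality, there is $k_\eps$ such that
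\begin{equation}\label{eq:bad}
J\le k_\eps n\tau,\qquad J'\le k_\eps n\tau^{5/4},
\end{equation}
except with probability $2\exp(-n\tau^{5/4})$. This is at most $n^{-3}$ for large $n$, because $\tau\ge\sqrt{s_0/n}$. We now assume~\eqref{eq:bad}.

\emph{Step 3: a multiplier with a zero in each bad cell.} For an integer $D\ge2$, consider the cosine polynomial of degree $D-1$
\[
K_D(\theta):=1-\Big(\frac{\sin(D\theta/2)}{D\sin(\theta/2)}\Big)^2=\frac1{D^2}\sum_{j,j'=1}^D\big(1-\cos((j-j')\theta)\big)\in[0,1].
\]
The second expression gives $K_D\le(D\theta)^2/12$. Keeping only the terms with $|j-j'|\le D/2$, it also gives $K_D\ge c(D\theta)^2$ for $|\theta|\le2\pi/D$. The first expression gives $1-K_D\le\pi^2/(D\theta)^2$ for $|\theta|\le\pi$. Consequently, for $0<y\le\pi$,
\begin{equation}\label{eq:K}
\int_{-\pi}^\pi\log\frac1{K_D}\,d\theta\le\frac CD,\qquad\int_{y\le|\theta|\le\pi}\log\frac1{K_D}\,d\theta\le\frac C{D^2y}.
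\end{equation}
Take $D:=\lfloor1/(2k_\eps\tau)\rfloor$, which is at least $2$ if $C_\eps\ge4k_\eps$. Let $\xi_\Delta$ be a point of $\Delta$ closest to $\{0,\pi\}$, and set
\[
T(\theta):=\prod_{\Delta\text{ bad}}K_D(\theta-\xi_\Delta)K_D(\theta+\xi_\Delta).
\]
This is a cosine polynomial of degree at most $n$, with values in $[0,1]$ and a zero in each bad cell. By~\eqref{eq:bad} and~\eqref{eq:K},
\begin{equation}\label{eq:T}
\int\log\frac1{T^2}\,dm\le\frac{CJ}D\le C_\eps s,\qquad
\int_{[\tau^{3/4},\pi-\tau^{3/4}]}\log\frac1{T^2}\,dm\le\frac{CJ'}D+\frac{CJ}{D^2\tau^{3/4}}\le C_\eps s\tau^{1/4}.
\end{equation}
The constant $C_\eps$ is now fixed, and does not depend on $s_0$.

\emph{Step 4: a multiplier below $w$.} We construct a cosine polynomial $U$ of degree at most $n$ such that
\begin{equation}\label{eq:U}
\int|\log(U^2/w)|\,dm\le\eps,\qquad\max_\Delta U^2\le\min_\Delta w\quad\text{for each cell }\Delta\subset[\tau,\pi-\tau].
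\end{equation}
Let $0<\eta<1/4$, and define $\eta_l\in(0,\eta]$ by $w(\eta_l)=e^{-l}w(\eta)$ for $l\ge0$. Then
\[
\sum_{l\ge0}\eta_l\le E(\eta):=\eta+\int_0^\eta\log\frac{w(\eta)}{w(\theta)}\,d\theta,
\]
and $E(\eta)\to0$ as $\eta\to0$ by the Szeg\H{o} condition. Put $w_\eta:=\max(w,w(\eta))$. By Weierstrass' theorem, there is a cosine polynomial $U_0$ with $(1-2\eta)w_\eta\le U_0^2\le(1-\eta)w_\eta$. Set
\[
U:=U_0U_1,\qquad U_1(\theta):=\prod_{l:\,\eta_l\ge\tau}K_{\lfloor1/\eta_l\rfloor}(\theta)\,K_{\lfloor1/\eta_l\rfloor}(\pi-\theta).
\]
By~\eqref{eq:K}, $\int|\log(U^2/w)|\,dm\le CE(\eta)$. The degree of $U_1$ is at most $\sum_{\eta_l\ge\tau}2/\eta_l\le2E(\eta)/\tau^2\le2nE(\eta)/s_0$. We fix $\eta$ so small that $CE(\eta)\le\eps$ and $4E(\eta)\le s_0$. Then $\deg U\le n$ for large $n$.

Let $\theta,\theta'$ lie in a cell $\Delta\subset[\tau,\pi-\tau]$. For large $n$, uniform continuity gives $U_0(\theta)^2\le w_\eta(\theta')$. This proves $U(\theta)^2\le w(\theta')$ when $\eta\le\theta'\le\pi-\eta$. Otherwise, by symmetry, we may suppose that $\eta_{l+1}<\theta'\le\eta_l$ for some $l$. Then $\eta_l\ge\tau$ and $\theta\le\theta'+\pi/N\le2\eta_l$. Each factor $K_{\lfloor1/\eta_j\rfloor}(\theta)$ with $j\le l$ is therefore at most $1/3$. Thus $U(\theta)^2\le e^{-l-1}w(\eta)\le w(\theta')$, and~\eqref{eq:U} is proved.

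\emph{Step 5: conclusion.} Take $v:=U^2T^2$. Then~\eqref{eq:logv} follows from~\eqref{eq:T} and~\eqref{eq:U}. Apply~\eqref{eq:cells} to $G=gUT$. Bad cells contribute nothing, while on a good cell
\[
\frac1N\min_\Delta G^2\le\nu(\Delta)\min_\Delta g^2\le\frac1{1-\eps/3}\int_\Delta g^2\,d\nu_M.
\]
Almost surely no sample point lies in two cells, and $(1+\eps/3)/(1-\eps/3)\le1+\eps$. This proves~\eqref{eq:MZ}.
\end{proof}

We can now show that, above the threshold, all the residuals are computed with a small relative error.

\begin{lemma}\label{lem:accuracy}
For each $0<\eps<1$ there is $s_-\in(0,1]$ such that, for all large $n$ and all $M\ge M_n^*(s_-)$, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:acc}
\big|e^{\nu_M}(\mu)^2-e^\nu(\mu)^2\big|\le\eps\,e^\nu(\mu)^2\qquad\text{for all }\mu\in\cP.
\end{equation}
\end{lemma}

\begin{proof}
For a bounded even weight $v$ with integrable logarithm, let $S_v$ be the outer function with $|S_v|^2=v$ on the circle and $S_v(0)>0$. It has real Taylor coefficients, and $S_v(t)^2=\exp\int P_t\log v\,dm$. Let $c_t:=2t^2/(1-t^2)$. On the circle,
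\begin{equation}\label{eq:res}
\varphi_\mu=2c_t\re\frac1{\zeta-t}+\frac{c_t}t,
\end{equation}
and $c_t$ is the residue of $\varphi_\mu$ at $\zeta=t$. We may suppose that $\mu$ is none of the $\mu_i$. We fix a small $\eta>0$ and compare both squared residuals with
\[
\Sigma(t):=\frac{2c_t^2B(t)^2S_w(t)^2}{1-t^2}.
\]
Note that $|B|\le(1-c)^{n-1}$ on $|\zeta|=1/2$, so each Taylor coefficient of $B^2$ tends to $0$ as $n\to\infty$. Since $|B|=1$ on the unit circle, it follows that
\begin{equation}\label{eq:weak}
\int B^2\psi\,dm\to0\quad\text{uniformly for $\psi$ in a compact subset of }L^1(m).
\end{equation}

\emph{Lower bounds.} Let $g\in\varphi_\mu+W$ and $\Psi:=\zeta BS_v/(1-t\zeta)$. The only pole of $gB$ in the disc is $t$. As $g$ is real on the circle, Cauchy's formula gives
\[
\int g\re\Psi\,dm=\frac{c_tB(t)S_v(t)}{1-t^2}.
\]
On the other hand,
\[
\int\frac{(\re\Psi)^2}v\,dm=\frac1{2(1-t^2)}+\frac12\re\int B^2\,\frac{\zeta^2}{(1-t\zeta)^2}\,\frac{S_v}{\overline{S_v}}\,dm.
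\]
The argument of $S_v/\overline{S_v}$ is the conjugate function of $\log v$, and conjugation is bounded from $L^1$ to weak $L^1$ by Kolmogorov's theorem~\cite[Chapter~III]{Garnett}. Hence, as $\int|\log(v/w)|\,dm\to0$, we have $S_v/\overline{S_v}\to S_w/\overline{S_w}$ in $L^1$. Also $S_v(t)\to S_w(t)$, uniformly on the parameter set. By~\eqref{eq:weak} and the Cauchy--Schwarz inequality, there is therefore $\eps'\in(0,\eta)$ such that, for large $n$ and all $\mu$ and $g$,
\[
\int|\log(v/w)|\,dm\le2\eps'\quad\Longrightarrow\quad\int g^2v\,dm\ge(1-\eta)\Sigma(t).
\]
We apply this to $v=w$, and to the weight of Lemma~\ref{lem:sampling} with accuracy $\eps'$ and $s=s_0=s_-:=\eps'/C_{\eps'}$. With probability at least $1-n^{-3}$, we get for all $\mu$
\[
e^\nu(\mu)^2\ge(1-\eta)\Sigma(t),\qquad e^{\nu_M}(\mu)^2\ge\frac{1-\eta}{1+\eta}\,\Sigma(t).
\]

\emph{Upper bounds.} Polynomial multiples of an outer function are dense in the Hardy space of exponent $2$~\cite[Chapter~II]{Garnett}. We may thus fix a real polynomial $H$ with $\|HS_w-1\|_m$ so small that, for all parameters $t$,
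\begin{equation}\label{eq:H}
\frac1{H(t)^2}\int\frac{|H|^2w}{|\zeta-t|^2}\,dm\le\Big(1+\frac\eta2\Big)\frac{S_w(t)^2}{1-t^2},
\end{equation}
and $|H(t)|\ge c$. Let $\Gamma_t:=H/((\zeta-t)B)$, and let $\Gamma_t^0$ be the sum of its principal parts at the simple poles $t,t_1,\dots,t_{n-1}$. By~\eqref{eq:res},
\[
g_t:=\frac{c_tB(t)}{H(t)}\,2\re\Gamma_t^0\in\varphi_\mu+W.
\]
The polynomial $\Gamma_t-\Gamma_t^0$ is the Cauchy integral of $\Gamma_t$ over $|\zeta|=2$, where $1/B(\zeta)=B(1/\zeta)\to0$. It therefore tends to $0$ on the unit circle, uniformly in $\zeta$ and $t$. By~\eqref{eq:weak},
\[
\|2\re\Gamma_t\|_\nu^2=2\int\frac{|H|^2w}{|\zeta-t|^2}\,dm+o(1).
\]
On the circle, $(\re\Gamma_t)^2$ is bounded and Lipschitz in $t$, uniformly in $n$. We apply Hoeffding's inequality on a fixed finite net of values of $t$, and use $M\ge cn$. This shows that $\|2\re\Gamma_t\|^2_{\nu_M}$ is within any prescribed distance of $\|2\re\Gamma_t\|^2_\nu$ for all $t$, except with probability exponentially small in $n$. With~\eqref{eq:H}, we conclude that $\|g_t\|_\nu^2$ and $\|g_t\|_{\nu_M}^2$ are at most $(1+\eta)\Sigma(t)$ for large $n$.

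Choosing $\eta$ small in terms of $\eps$ completes the proof.
\end{proof}

Below the threshold, we need to know how the error on the residual depends on the parameter.

\begin{lemma}\label{lem:tilt}
There is $\tau_*>0$ such that the following holds for large $n$. Let $s\ge1$, $\tau\le\tau_*$ and $M=M_n^*(s)$, and put $h(b):=\int P_t\,\phi_{\nu_M}\,dm$. Then $0\le h\le Cs$ on $I$ with probability at least $1-n^{-3}$. With probability at least $1/3$,
\begin{equation}\label{eq:tilt}
h(b)-h(b')\ge cs(b-b')-C(1+s\tau^{1/4})\qquad\text{for all }b'\le b\text{ in }I.
\end{equation}
\end{lemma}

\begin{proof}
We choose $\tau_*$ so that $M>n$ and Lemma~\ref{lem:sampling} applies with $\eps=1/2$ and $s_0=1$. Put
\[
\mathcal E:=1+s\tau^{1/4},\qquad\kappa_+(\rho):=\int_{[0,\tau^{3/4}]}\phi_\rho\,dm,\qquad\kappa_-(\rho):=\int_{[\pi-\tau^{3/4},\pi]}\phi_\rho\,dm,
\]
and $\kappa_\pm:=\kappa_\pm(\nu_M)$. On the event of Lemma~\ref{lem:sampling}, we integrate the inequality
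\[
2\phi_{\nu_M}\le r_{\nu_M}^2v+|\log(v/w)|+|\log w|.
\]
The integral of $\phi_{\nu_M}$ is thus at most $Cs$, and its integral over $[\tau^{3/4},\pi-\tau^{3/4}]$ is at most $C\mathcal E$. This proves the first claim. Since $P_t$ is Lipschitz in $\theta$, it also gives
\begin{equation}\label{eq:two}
h(b)=\kappa_+b+\kappa_-/b+O(\mathcal E).
\end{equation}
If the event of Lemma~\ref{lem:lower} occurs as well, then $\kappa_++\kappa_-\ge cs-C\mathcal E$.

The two terms in~\eqref{eq:two} have opposite slopes, so we must compare the two endpoints. Let $\rho$ be as in Lemma~\ref{lem:poisson}, and let $\check\rho$ be its image under $x\mapsto-x$. Define
\[
r(x):=r_\rho(-x)\psi(x),\qquad\psi(x):=\frac{\omega(1)\,\omega(-x)}{\omega(x)\,\omega(-1)}.
\]
Then $r\in\cR$. All the $\mu_i$ lie to the right of $[-1,1]$, so $\omega$ is positive and decreasing there, and $0<\psi\le1$. Hence $\|r\|_{\check\rho}\le1$. Moreover $\psi(1)=1$ and $|(\log\psi)'|\le Cn$, so $\psi(\cos\theta)\ge e^{-Cn\theta^2}$. From~\eqref{eq:dom} and $n\tau^{9/4}=s\tau^{1/4}$, we get
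\[
\kappa_+(\check\rho)\ge\int_{[0,\tau^{3/4}]}\log^+|r|\,dm-C\ge\kappa_-(\rho)-C\mathcal E.
\]
Exchange $\rho$ and $\check\rho$ and add the two inequalities. At least one of the two measures must satisfy $\kappa_+(\cdot)-\kappa_-(\cdot)\ge-C\mathcal E$. Since $\varrho$ is even, $\nu_M$ and $\check\nu_M$ have the same law. Therefore $\kappa_+-\kappa_-\ge-C\mathcal E$ with probability at least $1/2$.

For large $n$, the three events occur together with probability at least $1/3$. With $y:=1/(bb')\le b_-^{-2}<1$, we then have
\[
\kappa_+-y\kappa_-=\frac{1-y}2(\kappa_++\kappa_-)+\frac{1+y}2(\kappa_+-\kappa_-)\ge cs-C\mathcal E.
\]
By~\eqref{eq:two}, $h(b)-h(b')=(b-b')(\kappa_+-y\kappa_-)+O(\mathcal E)$, and~\eqref{eq:tilt} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

The lemmas above are uniform in $\mu_1,\dots,\mu_{n-1}$. We may therefore apply them at iteration $n$, conditionally on the earlier samples.

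\begin{proof}[Proof of (i)]
Choose $\eps$ with $(1-\eps)/(1+\eps)\ge\gamma^2$, and take $s_-$ from Lemma~\ref{lem:accuracy}. By the selection rule,~\eqref{eq:acc} implies $\mathcal G_n$. So $\mathcal G_n$ fails with probability at most $n^{-2}$ for large $n$, and the first assertion follows from the Borel--Cantelli lemma.

For the second, fix a large $n_1$ with $\sum_{n>n_1}n^{-2}\le\delta/2$. Consider all the functions $g=p/\prod_{i=1}^n(\mu_i'-x)$ with $n\le n_1$, $p\in\Pi_n$, $\mu_i'\in\cP$ and $\|g\|_\nu=1$. They form a bounded subset of $C^1([-1,1])$. By the Glivenko--Cantelli theorem and integration by parts, $\|g\|_{\nu_M}^2\to1$ uniformly over this set, in probability, as $M\to\infty$. Each element of $\varphi_\mu+W_n$ is a multiple of such a $g$. Hence, if $M_0$ is large enough,~\eqref{eq:acc} fails with probability at most $\delta/(2n_1)$ at each iteration $n\le n_1$.
\end{proof}

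We now study the sequence of selected parameters, in the coordinate $b$. Set
\[
u_n(b):=\sum_{i<n}\log\frac{|b-b_i|}{b+b_i},\qquad L_n:=\max_Iu_n.
\]
Thus $u_n(b)=\log|B(t)|$ at iteration $n$. By Theorem~\ref{th:zol}, $\int u_n\,d\lambda=-(n-1)V$. With Lemma~\ref{lem:poisson}, we have
\begin{equation}\label{eq:L}
-(n-1)V\le L_n\le0,\qquad\sigh_{n-1}\asymp e^{L_n},\qquad\sigb_{n-1}\asymp e^{u_n(b_n)}.
\end{equation}
Suppose that, for large $n$, $M_n=M_n^*(s_n)$ with $s_n\ge1$ and $\tau_n:=\sqrt{s_n/n}\le\tau_*$. Let $h_n$ be the function of Lemma~\ref{lem:tilt} at iteration $n$. By~\eqref{eq:rep}, the selection rule implies
\begin{equation}\label{eq:select}
u_n(b)-h_n(b)\le u_n(b_n)-h_n(b_n)+C\qquad(b\in I).
\end{equation}
Call iteration $n$ \emph{biased} if $h_n$ satisfies~\eqref{eq:tilt}. Combining~\eqref{eq:tilt} and~\eqref{eq:select} with the trivial bound $u_n\le L_n$, we obtain at each biased iteration
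\begin{equation}\label{eq:biased}
u_n(b)\le L_n+C-s_n\big(c(b_n-b)-C\tau_n^{1/4}\big)_+\qquad(b\in I).
\end{equation}
Each late iteration is biased with conditional probability at least $1/3$. By the strong law for bounded martingale differences, almost surely, each of the intervals $[1,N]$ and $(N,2N]$ contains at least $N/3-o(N)$ biased iterations.

\begin{proof}[Proof of (ii)]
The constant $s_+\ge1$ is fixed below. Given $s_+$, we choose $A$ so large that $M_n\ge An$ implies $\tau_n\le\min(\tau_*,s_+^{-4})$. Since $s_n\ge s_+$, inequality~\eqref{eq:biased} yields
\begin{equation}\label{eq:biased2}
u_n(b)\le L_n+C-cs_+(b_n-b)_+,
\end{equation}
with constants independent of $s_+$ and $\gamma$.

Consider an outcome for which $\mathcal G_n$ occurs for all large $n$. Let $n<n'$ be two consecutive, sufficiently late, biased iterations, and put $y:=b_n-b_{n'}\ne0$. Every term of $u_{n'}-u_n$ is nonpositive, and $b_n+b_{n'}>1$. Using $\mathcal G_{n'}$,~\eqref{eq:L} and~\eqref{eq:biased2}, we get
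\[
L_{n'}+\log\gamma-C\le u_{n'}(b_{n'})\le u_n(b_{n'})+\log|y|\le L_n+C-cs_+y_+ +\log|y|.
\]
Now write $y_+=(|y|+y)/2$, and use the inequality $k|y|-\log|y|\ge\log k$ with $k=cs_+/2$. This gives
\[
L_n-L_{n'}\ge\log(\gamma s_+)-C_1+\frac{cs_+}2(b_n-b_{n'}),
\]
where $C_1$ does not depend on $s_+$ or $\gamma$. We fix $s_+$ so that $\log(\gamma s_+)-C_1\ge4V$, and sum over the consecutive biased iterations up to $N$. The left-hand side telescopes to at most $NV$, by~\eqref{eq:L}. The last term telescopes to a bounded quantity. Outside a null set, we obtain $NV\ge4V(N/3-o(N))$, which is false for large $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:loss}}

Here $s_n\to\infty$ and $\tau_n\to0$, so~\eqref{eq:select} and~\eqref{eq:biased} are available. Constants may now also depend on $C_0$.

\medskip

\emph{Upper bound.} By Lemma~\ref{lem:tilt} and the Borel--Cantelli lemma, almost surely $0\le h_n\le Cs_n$ for large $n$. Then~\eqref{eq:L} and~\eqref{eq:select} give $\log(\sigh_{n-1}/\sigb_{n-1})\le Cs_n$. The finitely many earlier ratios are finite, since the $\mu_i$ are distinct.

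The covariance matrix of $f_{\mu_1}(Z),\dots,f_{\mu_N}(Z)$, for fixed parameters, has determinant $\prod_{n=0}^{N-1}\sigb_n^2$ by Gram--Schmidt orthogonalization. Its $(n+1)$-th largest eigenvalue is at most $Nd_n^2$, as one sees by projecting the $N$ centered variables on a nearly optimal $n$-dimensional space. Hence
\[
\sum_{n=0}^{N-1}\log\frac{\sigh_n}{d_n}\le\frac N2\log N+\sum_{n=0}^{N-1}\log\frac{\sigh_n}{\sigb_n}\le CNs_N
\]
for large $N$, by the assumptions on $(s_n)$.

\medskip

\emph{Lower bound.} Theorem~\ref{th:zol} and Lemma~\ref{lem:poisson} give $d_n\le Ce^{-nV}$. Thus
\[
\log\frac{\sigh_{n-1}}{d_{n-1}}\ge\ell_n-C,\qquad\ell_n:=L_n+(n-1)V=\int(L_n-u_n)\,d\lambda\ge0.
\]
Let $\eta:=\min(e^{-32V},|I|/2)$ and $I_0:=[b_-,b_-+\eta]$. Then $\lambda(I_0)>0$ and
\begin{equation}\label{eq:gap}
\ell_n\ge\lambda(I_0)\big(L_n-\max_{I_0}u_n\big).
\end{equation}
Almost surely, for large $N$, there are at least $N/4$ biased iterations in $(N,2N]$. We distinguish two cases.

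Suppose first that $b_n>b_-+2\eta$ for at least $N/8$ of them. At each of these, $b_n-b\ge\eta$ on $I_0$, so~\eqref{eq:biased} and~\eqref{eq:gap} give $\ell_n\ge cs_n\ge cs_N/C_0$.

Otherwise, at least $N/8$ of the points $b_1,\dots,b_{2N}$ lie in $[b_-,b_-+2\eta]$. For $2N<n\le3N$, we then have $u_n\le(N/8)\log\eta\le-4NV$ on $I_0$, whereas $L_n\ge-3NV$. By~\eqref{eq:gap}, $\ell_n\ge cN\ge cs_N$.

In both cases, $\sum_{n\le3N}\ell_n\ge cNs_N$. Since $\ell_n\ge0$ and $s_N\le C_0^2s_{\lfloor N/3\rfloor}$, it follows that $\sum_{n\le N}\ell_n\ge cNs_N$ for all large $N$. As $s_N\to\infty$, this completes the proof.\qed

\section{Consequences for the heuristic procedures and two test cases}\label{sec:cases}

\subsection{The heuristic procedures}

The HMC-greedy algorithm of~\cite{BEL} increases the sample size until the empirical residual variance agrees with a reference value. With exact reference variances, its test reads
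\[
\big|e_n^{\nu_M}(\mu)^2-e_n^\nu(\mu)^2\big|<(1-\gamma^2)\,e_n^\nu(\mu)^2
\]
at the selected parameter. The SHMC variant imposes it at all the trial parameters not yet selected. For the model~\eqref{eq:family}, both tests detect the threshold of Theorem~\ref{th:main}. No lower restriction on $M$ is needed here.

\begin{corollary}
For each $0<\gamma<1$ there are $s_-,s_+>0$ such that the following holds for large $n$, conditionally on the past. A new sample of size $M\ge M_n^*(s_-)$ passes both tests with probability at least $1-n^{-2}$. A new sample of size $M\le M_n^*(s_+)$ fails both tests with probability at least $1-Cn^{-1/2}$.
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:accuracy} with $\eps<1-\gamma^2$. If $n<M\le M_n^*(s_+)$, Lemmas~\ref{lem:poisson} and~\ref{lem:lower} give $e_n^{\nu_M}\le Ce^{-cs_+}e_n^\nu$ on $\cP$ with the stated probability. We choose $s_+\ge1$ so that $Ce^{-cs_+}\le\gamma$. If $M\le n$, then $e_n^{\nu_M}=0$.
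\end{proof}

\subsection{First test case: an affine coefficient}

Let $Z$ be uniform on $[-1,1]^d$ and $X=(Z_1+\dots+Z_d)/d$. The density of $X$ is even and unimodal, as a convolution of such densities. It is continuous on $(-1,1)$, and proportional to $(1-|x|)^{d-1}$ near $\pm1$. Thus (H) holds, $w(\theta)\asymp\theta^{2d-1}$ on $[0,\pi/2]$, and
\[
M_n^*(s)\asymp s^{1/2-d}\,n^{d+1/2}.
\]
Applying Theorem~\ref{th:main} to all rational $\gamma$, and then Theorem~\ref{th:loss}, we obtain the following.

\begin{corollary}
In this test case, let $(M_n)$ be deterministic. Almost surely:
\begin{itemize}
\item[(i)] if $M_n/n^{d+1/2}\to\infty$, then $\sigb_n/\sigh_n\to1$;
\item[(ii)] if $M_n/n^{d+1/2}\to0$ and $M_n/n\to\infty$, then $\liminf_n\sigb_n/\sigh_n=0$;
\item[(iii)] if $M_n=\lceil n^\beta\rceil$ with $1<\beta<d+1/2$, then $\frac1N\sum_{n<N}\log(\sigh_n/d_n)\asymp N^{(2d+1-2\beta)/(2d-1)}$ for large $N$.
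\end{itemize}
\end{corollary}

For $d=1$ and $M_n\asymp n\log n$, we have $s_n\asymp n/\log^2n$, which gives the loss announced in the introduction. The exponent of the threshold grows with $d$, although the parameter is scalar and the rate $V$ does not depend on $d$.

\subsection{Second test case: a lognormal layer}\label{sec:lognormal}

Consider a wall made of two layers of unit thickness, with conductivities $k$ and $e^Z$. Here $Z$ is a standard Gaussian variable, and $k$ ranges over a compact interval of $(1,\infty)$ of positive length. Under a unit temperature difference, the heat flux is
\[
\frac{ke^Z}{k+e^Z}=\frac{(\mu+1)^2}{2(\mu-X)}-\frac{\mu+1}2,\qquad X=\tanh\frac Z2,\qquad\mu=\frac{k+1}{k-1}.
\]
This has the form~\eqref{eq:family}. We have $\varrho(\tanh(z/2))=\sqrt{2/\pi}\,\cosh^2(z/2)\,e^{-z^2/2}$, which is even and decreases for $z>0$. The point $x=\cos\theta$ corresponds to $z=2\log\cot(\theta/2)$, so
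\[
\log w(\theta)=-2\log^2\theta+O(|\log\theta|)\qquad(\theta\to0).
\]
Hence (H) holds. This expansion also gives $M_n^*(s)$, and the solution $s_n$ of $w(\sqrt{s_n/n})=n/M_n$. Theorems~\ref{th:main} and~\ref{th:loss} then read as follows.

\begin{corollary}
In this test case, $M_n^*(s)=n^{\frac12\log n+O(1)}$ for each fixed $s$. If $M_n=\lceil n^\beta\rceil$ with any $\beta>1$, then almost surely $\liminf_n\sigb_n/\sigh_n=0$ and, for large $N$,
\[
\frac1N\sum_{n<N}\log\frac{\sigh_n}{d_n}\asymp N\exp\Big(-\sqrt{2(\beta-1)\log N}\Big).
\]
\end{corollary}

Both test cases satisfy the assumptions of~\cite{BEL}, after truncation of $\chi$ outside the cube in the first one. By~\eqref{eq:L} and the definition of $u_n$, the error $\sigh_n$ decays at least geometrically, so the condition of~\cite{BEL} requires exponentially many samples in both. It can be lowered to $Cn^{d+1/2}$ in the first case and to $n^{\frac12\log n+C}$ in the second, and these orders cannot be improved among superlinear sample sizes.

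\begin{thebibliography}{99}

\bibitem{APS} B. Adcock, R. B. Platte and A. Shadrin. Optimal sampling rates for approximating analytic functions from pointwise samples. \emph{IMA J. Numer. Anal.} 39, 2019.

\bibitem{Simons} N. Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.

\bibitem{Bagby} T. Bagby. On interpolation by rational functions. \emph{Duke Math. J.} 36, 1969.

\bibitem{BN} O. Balabanov and A. Nouy. Randomized linear algebra for model reduction. Part I: Galerkin methods and error estimation. \emph{Adv. Comput. Math.} 45, 2019.

\bibitem{BT} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.

\bibitem{BMNP} M. Billaud-Friess, A. Macherey, A. Nouy and C. Prieur. A probabilistic reduced basis method for parameter-dependent problems. arXiv:2304.08784, 2023.

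\bibitem{BCDDPW} P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.} 43, 2011.

\bibitem{BEL} M.-R. Blel, V. Ehrlacher and T. Leli\`evre. Influence of sampling on the convergence rates of greedy algorithms for parameter-dependent random variables. arXiv:2105.14091, 2021.

\bibitem{BL} S. Boyaval and T. Leli\`evre. A variance reduction method for parametrized stochastic differential equations using the reduced basis paradigm. \emph{Commun. Math. Sci.} 8, 2010.

\bibitem{CDDN} A. Cohen, W. Dahmen, R. DeVore and J. Nichols. Reduced basis greedy selection using random training sets. \emph{ESAIM Math. Model. Numer. Anal.} 54, 2020.

\bibitem{CDL} A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.

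\bibitem{CR} D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. \emph{SIAM J. Math. Anal.} 23, 1992.

\bibitem{DPW} R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37, 2013.

\bibitem{DLZ} V. Druskin, C. Lieberman and M. Zaslavsky. On adaptive choice of shifts in rational Krylov subspace reduction of evolutionary problems. \emph{SIAM J. Sci. Comput.} 32, 2010.

\bibitem{Garnett} J. B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{Halasz} G. Hal\'asz. On the first and second main theorem in Tur\'an's theory of power sums. In \emph{Studies in Pure Mathematics}, Birkh\"auser, 1983.

\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11, 1983.

\bibitem{Loomis} L. H. Loomis. A note on the Hilbert transform. \emph{Bull. Amer. Math. Soc.} 52, 1946.

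\bibitem{Pouchol} C. Pouchol. Random Leja points. arXiv:2406.11499, 2024.

\bibitem{ST} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. Fourth edition, American Mathematical Society, 1975.

\bibitem{Totik} V. Totik. Polynomials with zeros and small norm on curves. \emph{Proc. Amer. Math. Soc.} 140, 2012.

\bibitem{TV} V. Totik and P. Varj\'u. Polynomials with prescribed zeros and small norm. \emph{Acta Sci. Math. (Szeged)} 73, 2007.

\bibitem{XZ} Z. Xu and X. Zhang. Stability of least squares approximation under random sampling. arXiv:2407.10221, 2024.

\end{thebibliography}

\end{document}
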